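\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{s_{\min}}

\begin{document}
\title[The matrix-vector complexity of pseudospectra]
{The matrix-vector complexity of pseudospectra and of the distance to instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, how many products with an $n\times n$ matrix and its adjoint are needed to solve three problems within precision $\eps$, when $n$ exceeds a fixed power of $1/\eps$. The distance to instability takes $\eps^{-1}\log n$ products, the distance to a matrix with an imaginary eigenvalue takes $\eps^{-2}\log n$, and the pseudospectrum takes $\eps^{-3}\log n$. We also show that $K$ shifted linear systems with a common right-hand side can cost $K$ times as much as one system.
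\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

For $C\in\C^{n\times n}$ and $z\in\C$, the distance from $C$ to the matrices with eigenvalue $z$ is
\[
s(z,C)=\min\{\|(C-zI)x\| \ \text{ s.t. } \ x\in\C^n,\ \|x\|=1\}.
\]
The \emph{$\eps$-pseudospectrum} of $C$ is $\Lambda_\eps(C)=\{z\in\C \text{ s.t. } s(z,C)\le\eps\}$. We call $C$ \emph{stable} if its eigenvalues have negative real parts. The \emph{distance to instability} and the \emph{distance to an imaginary eigenvalue} are
\[
\beta_+(C)=\min_{\re z\ge0}s(z,C),\qquad \beta(C)=\min_{\re z=0}s(z,C).
\]
If $C$ is stable then $\beta_+(C)=\beta(C)$ by the maximum principle. Otherwise $\beta_+(C)=0$. See \cite{VL85,Bye88,TE05} for these notions and for algorithms for dense matrices.

The \emph{Crawford number} $\chi(z,C)$, the distance from $z$ to the numerical range $\W(C)$, is a convex lower bound for $s(z,C)$. Friedland and Vinzant \cite{FV24} showed that it is computable in polynomial time by semidefinite programming, and suggested that the subspace methods of \cite{KLV18} are faster. For large matrices the natural cost of such a method is its number of matrix-vector products. But $\chi(z,C)$ vanishes on all of $\W(C)$, so it cannot certify the stability of a matrix whose numerical range meets the imaginary axis. For that one needs the nonconvex function $s(z,C)$.

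Large-scale methods for this function are given in \cite{TT96,GO11,KV14}, among others. To our knowledge, no method was known to need fewer products in the worst case than the Lanczos method run separately at each point of a grid. Nor was it known that many values of $z$ must cost more than one. We show that the grid can be avoided for $\beta_+$, and cannot be avoided for $\beta$ or $\Lambda_\eps$.

A \emph{matrix-vector algorithm} has access to $C$ only through products $Cx$ and $C^*x$. It may be adaptive and randomized, and all its other computations are exact and free. It must succeed with probability at least $2/3$ on every input.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $0<\eps\le 1/c_0$ and $n\ge\eps^{-c_0}$. On inputs $C\in\C^{n\times n}$ with $\|C\|\le1$, the optimal worst-case number of products is
\begin{enumerate}[\rm (a)]
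\item $\Theta(\eps^{-1}\log n)$ for computing $\beta_+(C)$ within $\eps$;
\item $\Theta(\eps^{-2}\log n)$ for computing $\beta(C)$ within $\eps$;
\item $\Theta(\eps^{-3}\log n)$ for finding a set $\Lambda$ with $\Lambda_\eps(C)\subseteq\Lambda\subseteq\Lambda_{2\eps}(C)$.
\end{enumerate}
The lower bound in {\rm(a)} holds even if $C$ is known to be stable.
\end{theorem}

Krylov spaces do not change when $C$ is shifted, and this is widely used to solve many shifted systems at the price of one \cite{FG98}. For Hermitian $C$ and real shifts, one Krylov space of dimension $O(\kappa\log(1/\eps))$ serves all shifts with condition number at most $\kappa$. For general matrices no such saving is possible.

\begin{theorem}\label{thm:shift}
There is an absolute constant $c_0$ with the following property. Let $\kappa\ge c_0$, $1\le K\le\kappa^2/c_0$ and $0<\eps\le\kappa^{-c_0}$. Then there are $n$ and $z_1,\ldots,z_K\in\C$ for which the following task needs $\Omega(K\kappa\log(1/\eps))$ products. Given $f\in\C^n$, and given that each $C-z_jI$ has condition number at most $\kappa$, find $x_1,\ldots,x_K$ with $\|(C-z_jI)x_j-f\|\le\eps\|f\|$.
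\end{theorem}

This bound is attained by running conjugate gradients on the normal equations of each system. We prove the upper bounds of Theorem~\ref{thm:main} in Section~\ref{sec:upper} and all lower bounds in Section~\ref{sec:lower}.

Lower bounds for randomized matrix-vector algorithms were proved for Hermitian eigenvalue problems and low-rank approximation in \cite{SER18,BHSW20,BN23}. See \cite{CU24} for Krylov approximation of $\W(C)$. The closest earlier work is that of Derezi\'nski, Epperly and Meyer \cite{DEM26}, who proved the bound $\Omega(\kappa\log(1/\eps))$ for one linear system. This is the case $K=1$ of Theorem~\ref{thm:shift}, and the lower bound in (a) is of the same nature. What is new in our lower bounds is the factor $K$.

As in \cite{SER18}, we plant a vector in a random matrix and study a likelihood ratio. Haar orthogonal matrices were used in \cite{DEM26} against algorithms without adjoints. The algorithm for (a) builds on the idea of estimating the gain of a stable system by power iteration on a finite Toeplitz section \cite{WSH10}. See \cite{BG05} for the convergence of such sections.

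\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\smin$ for the smallest singular value. For a $d\times d$ matrix $M$ let $\tau(M)=\frac1d\tr M$ and $\re M=\frac12(M+M^*)$. Projections are orthogonal, and $\1$ is the vector of ones. The uniform probability measure on the unit sphere of a subspace $\cV\subseteq\R^d$ is $\omega_\cV$. The relation $a\lesssim b$ means $a=O(b)$ with an absolute constant, and $a\asymp b$ means $a\lesssim b\lesssim a$.

We use the following bound of Kuczy\'nski and Wo\'zniakowski \cite{KW92}. For $M\succeq0$ of order $n$, the Lanczos method with a random start finds $\|M\|$ with relative error $\eta$ and failure probability $p$ using
\begin{equation}\label{lanczos}
O\big(\eta^{-1/2}\log(n/p)\big)
\end{equation}
products with $M$. A Hermitian matrix is treated as a real symmetric matrix of twice the order.

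\section{Upper bounds}\label{sec:upper}

In this section $\|C\|\le1$. Then $\beta_+(C)\le\beta(C)\le1$, and only the disc $|z|\le2$ matters.

\subsection{Reformulation as one singular value problem}
Let $S$ be the $N\times N$ lower shift matrix and set
\[
D_N=2(I+S)(I-S)^{-1},\qquad L_N=D_N\otimes I_n-I_N\otimes C .
\]
The only eigenvalue of $D_N$ is $2$, so $L_N$ is invertible.

\begin{lemma}\label{lem:section}
If $N\ge7$ then $\beta_+(C)^2\le\smin(L_N)^2\le\beta_+(C)^2+O(N^{-2})$.
\end{lemma}
\begin{proof}
Write $\beta_+=\beta_+(C)$. If $\beta_+>0$, the function $\big(2\frac{1+\zeta}{1-\zeta}I-C\big)^{-1}$ is analytic in $|\zeta|<1$ and has norm at most $1/\beta_+$. The matrix $L_N^{-1}$ is a finite section of the Toeplitz operator with this symbol. This gives the first inequality.

For the second, choose $z$ with $\re z\ge0$, $|z|\le2$ and a unit vector $x$ with $\|(zI-C)x\|=\beta_+$. If $\beta_+>0$ we take $z$ imaginary. Put $\zeta=(z-2)/(z+2)$, so that $|\zeta|\le1\le|1-\zeta|$.

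If $|\zeta|=1$, let $w$ be the unit vector with entries proportional to $\zeta^{-k}\sin\frac{\pi k}{N+1}$. Then $w^*Sw=\zeta\cos\frac{\pi}{N+1}$. Hence $e=(S-\zeta I)w$ satisfies $\|e\|\le\pi/N$ and $|w^*e|\lesssim N^{-2}$. If $|\zeta|<1$, there is still a unit vector $w$ with $\|e\|\le\pi/N$. Indeed, $\smin(S-\zeta I)$ depends only on $|\zeta|$, and the entries of $(tI-S)^{-1}$ are nonnegative and nonincreasing in $t>0$.

Let $v=(I-S)w=(1-\zeta)w-e$. Then $\|v\|\ge1/2$ and $(D_N-zI)v=(z+2)e$. Therefore
\[
\|L_N(v\otimes x)\|^2=\|(z+2)e\otimes x+v\otimes(zI-C)x\|^2\le16\|e\|^2+8\beta_+|v^*e|+\beta_+^2\|v\|^2 .
\]
If $\beta_+>0$ then $|\zeta|=1$, and so $|v^*e|\lesssim N^{-2}$.
\end{proof}

The inverse of $L_N$ is about as cheap to apply as $L_N$ itself.

\begin{lemma}\label{lem:solve}
For $0<\eps<1$ there is a matrix $T$ with $\|T-L_N^{-1}\|\le\eps$ such that $T$ and $T^*$ can be applied to a vector using $O(N+\log(1/\eps))$ products.
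\end{lemma}
\begin{proof}
Identify $\C^N$ with $\C[t]/(t^N)$, so that $S$ is multiplication by $t$ and $D_N$ is multiplication by $2+4t/(1-t)$. The substitution $t\mapsto4t/(1-t)$ has inverse $t\mapsto t/(4+t)$, and both have norm $e^{O(N)}$. It gives a similarity between $D_N$ and $2I+S$. So it suffices to solve
\[
(2I-C)x_k+x_{k-1}=f_k\quad(1\le k\le N),\qquad x_0=0,
\]
with error $\eps e^{-O(N)}\|f\|$. We have $x_N=\sum_k(-1)^{N-k}(2I-C)^{-(N-k+1)}f_k$. By Cauchy's estimate on $|t|=3/2$, the $i$th Taylor coefficient of $(2-t)^{-k}$ is at most $2^N(2/3)^i$ for $k\le N$. Truncating these series gives an expression $\sum_{i\le r}C^iv_i$, where the $v_i$ are fixed linear combinations of the $f_k$. Horner's rule evaluates it with $r$ products.

The other $x_k$ follow from $x_{k-1}=f_k-(2I-C)x_k$. This takes $N$ products and multiplies the error by at most $3^N$. Thus $r=O(N+\log(1/\eps))$ suffices. The procedure is a fixed composition of linear maps. Taking their adjoints in reverse order applies $T^*$ at the same cost.
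\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}
For (a) it suffices to achieve error $O(\eps)$. Since $\smin(L_N)\lesssim1$, Lemma~\ref{lem:solve} gives $\|T\|^{-1}=\smin(L_N)+O(\eps)$. We run the Lanczos method on $T^*T$ twice.

In the first run, $N=\lceil1/\eps\rceil$ and the relative error is $1/2$. By Lemma~\ref{lem:section} this yields a number $b\in[\eps,1]$ with $b\asymp\beta_+(C)+\eps$. In the second run, $N=\lceil(b\eps)^{-1/2}\rceil$ and the relative error is $\eps/(2b)$. Now Lemma~\ref{lem:section} gives $\smin(L_N)=\beta_+(C)+O(\eps)$, and the Lanczos method adds an error $O(\eps)$. By \eqref{lanczos}, the total number of products is
\[
O\big(\eps^{-1}\log n+(b\eps)^{-1/2}(b/\eps)^{1/2}\log n\big)=O(\eps^{-1}\log n).
\]

The bounds in (b) and (c) are the usual grid search. For $|z|\le2$, apply \eqref{lanczos} to $9I-(C-zI)^*(C-zI)$. This gives $s(z,C)$ within $\eps/4$, with failure probability $1/n$, using $O(\eps^{-1}\log n)$ products. The function $s(\cdot,C)$ is $1$-Lipschitz. For (b), minimize the estimates over an $\eps/4$-net of $[-2\bi,2\bi]$. For (c), use an $\eps/4$-net of the disc, and keep the points of the disc whose nearest net point has estimate at most $3\eps/2$. \qed

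\section{Lower bounds}\label{sec:lower}

We give a random orthogonal matrix $O$ a fixed vector that nearly vanishes on one of $K$ known sets of coordinates. Section~\ref{subsec:plant} shows that these $K$ possibilities cannot be tested faster than one at a time. Section~\ref{subsec:damp} turns each test into a smallest singular value. Sections~\ref{subsec:interp} and~\ref{subsec:hard} build one matrix whose shifts carry out all the tests.

\subsection{A planted fixed vector}\label{subsec:plant}
Let $E_1,\ldots,E_K$ be real symmetric $d\times d$ matrices with
\begin{equation}\label{Ej}
\|E_j\|<1,\qquad\tau(E_j)=0,\qquad\tau(E_j^2)=\sigma^2,\qquad\tau(E_iE_j)=0\ \text{ for } i\ne j,
\end{equation}
and put $\Sigma_j=I+E_j$. Under the law $\PP_0$, the matrix $O$ is Haar distributed on the orthogonal group of $\R^d$. Under $\PP_j$, we draw $\xi\sim N(0,\Sigma_j)$, put $u=\xi/\|\xi\|$, and take $O$ Haar distributed on the subgroup fixing $u$.

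\begin{theorem}\label{thm:plant}
There is an absolute constant $\delta>0$ such that the following holds for all large $d$. Assume \eqref{Ej} and $K,\sigma^{-1}\le d^{\delta}$. Every algorithm using $m\le\delta K\sigma^{-2}\log d$ products of $O$ or $O^\top$ with real vectors satisfies
\[
\frac1K\sum_{j=1}^K\PP_j(\text{accept})\ge\PP_0(\text{accept})-0.02 .
\]
\end{theorem}

It suffices to treat deterministic algorithms making exactly $m$ queries. By Gram--Schmidt we may assume that after $t$ steps the algorithm knows $X_t=[x_1\cdots x_t]$ and $Y_t=[y_1\cdots y_t]$, both with orthonormal columns, such that $OX_t=Y_t$. In a \emph{forward} step it chooses a unit vector $x_t\perp X_{t-1}$ and receives $y_t$. In a \emph{backward} step it chooses a unit vector $y_t\perp Y_{t-1}$ and receives $x_t$. Under $\PP_0$, invariance of Haar measure makes the answer uniform on the unit sphere of $Y_{t-1}^\perp$ or $X_{t-1}^\perp$, respectively, given the past. Set
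\[
B_t=Y_t-X_t,\qquad\cV_t=\ker B_t^\top ,
\]
and drop the index when $t=m$. Every fixed vector of $O$ lies in $\cV$.

\begin{lemma}\label{lem:density}
Let $m<d/3$, and let $h_j$ be the density of $u$ under $\PP_j$ with respect to $\omega_{\R^d}$. The law of the transcript under $\PP_j$ has the following density with respect to its law under $\PP_0$:
\[
\ell_j=\det(B^\top B)^{-1/2}\int h_j(u)\,\big(1-\|X^\top u\|^2\big)^{-(d-m-2)/2}\,\omega_\cV(du).
\]
\end{lemma}
\begin{proof}
For unit $u\in\cV_t$ put $r_t^2=1-\|X_t^\top u\|^2=1-\|Y_t^\top u\|^2$. We show by induction that, under $\PP_j$, the joint law of the first $t$ steps and of $u$ is
\begin{equation}\label{joint}
\PP_0(d\,\text{transcript})\ \det(B_t^\top B_t)^{-1/2}\,h_j(u)\,r_t^{-(d-t-2)}\,\omega_{\cV_t}(du).
\end{equation}
The case $t=0$ is clear. By symmetry assume that step $t$ is forward. Both $\cV_{t-1}$ and $Y_{t-1}^\perp$ have dimension $k=d-t+1$. A coordinate of a uniform unit vector in $\R^k$ has density $a_k(1-x^2)^{(k-3)/2}$ for some constant $a_k$. So if $y$ has law $\omega_{Y_{t-1}^\perp}$, the density of $u^\top y$ at the point $u^\top x_t$ is $a_kr_t^{k-3}/r_{t-1}^{k-2}$.

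Under $\PP_j$, given $u$ and the past, $y_t$ is uniform subject to $u^\top y_t=u^\top x_t$. With $\delta_0$ denoting the Dirac distribution, its law is therefore
\[
a_k^{-1}r_{t-1}^{k-2}\,r_t^{-(k-3)}\,\delta_0\big(u^\top(y-x_t)\big)\,\omega_{Y_{t-1}^\perp}(dy).
\]
Multiply this by \eqref{joint} for $t-1$. The powers of $r_{t-1}$ cancel. Let $\pi$ be the projection onto $\cV_{t-1}$. We now exchange the integrations in $u$ and $y$. The coarea formula allows this where $r_t>0$ and $\pi(y-x_t)\ne0$, and the remaining set is null in either order because $t<d/3$. Finally,
\[
\delta_0\big(u^\top(y-x_t)\big)\,\omega_{\cV_{t-1}}(du)=\frac{a_k\,\omega_{\cV_t}(du)}{\|\pi(y-x_t)\|},\qquad
\|\pi(y-x_t)\|^2=\frac{\det(B_t^\top B_t)}{\det(B_{t-1}^\top B_{t-1})}.
\]
This proves \eqref{joint} for $t$.
\end{proof}

We also need the triangular case of Carleman's inequality \cite{Car21}.

\begin{lemma}\label{lem:carleman}
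If $R$ is strictly lower triangular then $\|(I-R)^{-1}\|^2\le\exp(1+\|R\|_F^2)$.
\end{lemma}
\begin{proof}
The singular values $s_1\ge\cdots\ge s_m$ of $I-R$ satisfy $\prod s_i=1$ and $\sum s_i^2=m+\|R\|_F^2$. Hence $s_m^{-2}=\prod_{i<m}s_i^2\le\exp\sum_{i<m}(s_i^2-1)\le\exp(1+\|R\|_F^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plant}]
Call a quantity \emph{moderate} if its size is at most $d^{O(\delta)}$, and \emph{negligible} if its size is at most $d^{-1/2+O(\delta)}$. We take $\delta$ so small that all negligible quantities below tend to zero. Note that $m$ is moderate.

Let $q_t$ be the vector chosen at step $t$ and $g_t$ the answer. Let $Q$ and $G$ be the matrices with these columns. Under $\PP_0$, given the past, $g_t$ is uniform on a sphere of codimension less than $m$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all the numbers
\begin{equation}\label{negl}
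g_t^\top Hg_t-\tau(H),\qquad g_s^\top Hg_t\ \ (s\ne t),\qquad q_s^\top Hg_t\ \ (s\le t)
\end{equation}
are negligible, for all $H\in\{I,E_i,E_iE_j\}$. Fix such a transcript. By Lemma~\ref{lem:density}, it suffices to show that $\ell_j\ge1-o(1)$ for at least $0.99K$ indices $j$.

Let $R_0$ be the strictly lower triangular part of $Q^\top G$, and $R_j$ that of $\sigma^{-1}Q^\top E_jG$. By \eqref{negl}, the matrix $T_j=R_0+\sigma R_j$ differs negligibly from $Q^\top\Sigma_jG$.

We first show that $\|(I-T_j)^{-1}\|$ is moderate for at least $0.99K$ indices. By \eqref{Ej} and \eqref{negl}, the Gram matrix of $[G,\sigma^{-1}E_1G,\ldots,\sigma^{-1}E_KG]$ differs negligibly from the identity. The forward queries are orthonormal, and so are the backward queries. Hence the forward rows of $[R_0,R_1,\ldots,R_K]$ form a matrix with squared norm at most $1+\theta$, where $\theta$ is negligible. The same holds for the backward rows.

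If steps $s$ and $t$ have different directions, then $q_s$ and $g_t$ are distinct columns of $X$ or distinct columns of $Y$, so they are orthogonal. Thus $R_0$ is block diagonal with respect to the two directions. So is $F=(I-R_0)^{-1}=\sum_{k<m}R_0^k$, and $\|F\|\le2m$. Treating the two blocks separately, we get
\[
\sum_{j=1}^K\|FR_j\|_F^2\le\tr\big(F((1+\theta)I-R_0R_0^\top)F^\top\big)=\tr(F+F^\top-I)+\theta\|F\|_F^2\le2m .
\]
Here we used that $FR_0=F-I$ and that $F$ has unit diagonal. So at least $0.99K$ indices satisfy
\[
\|\sigma FR_j\|_F^2\le200\sigma^2m/K\le200\delta\log d.
\]
Since $I-T_j=(I-R_0)(I-\sigma FR_j)$, Lemma~\ref{lem:carleman} shows that $\|(I-T_j)^{-1}\|$ is moderate for these indices.

Fix such an index and write $\Sigma=\Sigma_j$. We now estimate $\ell_j$. Put $U=[X\ Y]$ and
\[
\mathcal K=\begin{bmatrix}\Sigma^{-1}&X&Y\\X^\top&I&I\\Y^\top&I&I\end{bmatrix},\qquad
M=\begin{bmatrix}I&I\\I&I\end{bmatrix}-U^\top\Sigma U .
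\]
Interchange the indices $t$ and $m+t$ of $M$ for each backward step $t$. This preserves the first term of $M$ and replaces $U$ by $[Q\ G]$. Since $\tau(\Sigma)=1$, the result differs negligibly from
\[
\begin{bmatrix}I-Q^\top\Sigma Q&I-T_j\\(I-T_j)^\top&0\end{bmatrix}.
\]
This matrix has determinant $\pm1$, has $m$ eigenvalues of each sign, and has an inverse of moderate norm. Therefore $|\det M|=1+o(1)$, the matrix $M$ has $m$ eigenvalues of each sign, and $\|M^{-1}\|$ is moderate.

Eliminating the first block of $\mathcal K$ leaves $M$. Eliminating the second block leaves
\[
\begin{bmatrix}\Sigma^{-1}-XX^\top&B\\B^\top&0\end{bmatrix}.
\]
This is the bordered matrix of the quadratic form $\psi(v)=v^\top\Sigma^{-1}v-\|X^\top v\|^2$ restricted to $\cV$. It has $m$ more eigenvalues of each sign than $\psi$, and determinant $\pm\det(B^\top B)\det\psi$. Comparing the two eliminations, we see that $\psi$ is positive definite on $\cV$ and
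\begin{equation}\label{dets}
\det(B^\top B)\,\det\Sigma\,\det\psi=|\det M| .
\end{equation}
Let $\xi'$ be the Gaussian vector in $\cV$ with density proportional to $e^{-\psi/2}$. Its covariance is the upper left block of $\mathcal K^{-1}$, which equals
\[
\Sigma^{1/2}\big(I+\Sigma^{1/2}UM^{-1}U^\top\Sigma^{1/2}\big)\Sigma^{1/2}.
\]
The middle factor differs from $I$ by a matrix of moderate rank and norm. So with probability $1-o(1)$, both $\|\xi'\|^2/d-1$ and $\xi'^\top\Sigma^{-1}\xi'/d-1$ are negligible, and $\|X^\top\xi'\|^2$ is moderate. Put
\[
u'=\xi'/\|\xi'\|,\qquad a=u'^\top\Sigma^{-1}u',\qquad b=\|X^\top u'\|^2 .
\]
On this event $a-1$ is negligible and $db$ is moderate.

In polar coordinates, $h_j(u)=(\det\Sigma)^{-1/2}(u^\top\Sigma^{-1}u)^{-d/2}$, and $u'$ has density $(\det\psi)^{1/2}\psi^{-(d-m)/2}$ with respect to $\omega_\cV$. Since $\psi(u')=a-b$, Lemma~\ref{lem:density} and \eqref{dets} give
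\[
\ell_j=|\det M|^{-1/2}\ \E\Big[(1-b)\,a^{-m/2}\Big(\frac{1-b/a}{1-b}\Big)^{(d-m)/2}\Big].
\]
The integrand is nonnegative. On the event above its logarithm is $O(b+(m+db)|a-1|)$, which is negligible. Hence $\ell_j\ge1-o(1)$.
\end{proof}

\subsection{Damping a few coordinates}\label{subsec:damp}
From now on $\gamma>0$ is small and $d\ge\gamma^{-c}$ for a large absolute constant $c$. Let $P$ be the projection onto the first $2\gamma d$ coordinates. Let $P_l\preceq P$, for $l\in\cL$, be coordinate projections of rank $\gamma d$, where $|\cL|\le\gamma^{-2}$. Put
\[
\Delta=\gamma I+P .
\]
Truncating a random unitary matrix opens a gap between its spectrum and the unit circle \cite{ZS00}. We need a weighted resolvent bound of this kind.

\begin{lemma}\label{lem:damp}
There is an absolute constant $c_1>0$ such that, with $\PP_0$-probability at least $0.98$,
\[
\smin\big(\Delta^{-1/2}(I-O+V)\Delta^{-1/2}\big)\ge c_1
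\]
for all matrices $V=P-\varphi(P-P_l)$ with $l\in\cL$, $\varphi\in\C$ and $|\varphi|\le1$.
\end{lemma}
\begin{proof}
We use a standard compression bound. Let $M$ be real, let $U$ be Haar orthogonal, and let $P'$ be a projection of rank at most $\alpha d$, where $\alpha$ is small. With probability $1-O(e^{-\alpha d})$,
\begin{equation}\label{compress}
\|P'U^\top MUP'-\tau(M)P'\|\lesssim\sqrt{\alpha\,\tau(M^\top M)}+\alpha\|M\| .
\end{equation}
Indeed, let $(v,v')$ be a uniform orthonormal pair. Then $v^\top Mv-\tau(M)$ obeys this bound by the Hanson--Wright inequality \cite{RV13}. So does $v^\top Mv'$, by concentration on the sphere applied first to $\|Mv'\|$ and then to $v$ given $v'$. Both bounds fail with probability $O(e^{-10\alpha d})$. A union bound over pairs from a $1/4$-net gives \eqref{compress}.

Next we count the eigenvalues of $O$ near $1$. Query $e,Oe,\ldots,O^{k-1}e$ for a fixed unit vector $e$. Then $O^ke$ lies in the span of $y_1,\ldots,y_k$. Hence $\E(e^\top O^ke)^2\le\E\|Y_k^\top e\|^2\le2k/d$ for $k\le d/2$, and so $|\E\tau(O^k)|\le\sqrt{2k/d}$ for all $k\ge1$. Let $\eta$ be a small constant multiple of $\gamma$. For $|\lambda|=1$ the Poisson kernel satisfies
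\[
\sum_{k\in\Z}(1-\eta)^{|k|}\lambda^k\ge\frac{\eta}{\eta^2+|1-\lambda|^2}.
\]
The average of the left side over the eigenvalues of $O$ has expectation at most $2$. It is therefore at most $200$ with probability at least $0.99$.

Let $\Pi$ be the spectral projection of $O$ for $|1-\lambda|\le\eta$. Let $R$ equal $(I-O)^{-1}$ on $\ker\Pi$ and $0$ on the range of $\Pi$. These matrices are real and normal. On the event above,
\[
\tau(\Pi)\le400\eta,\qquad\|R\|\le1/\eta,\qquad\tau(R^\top R)\le400/\eta,\qquad0\le\tau(R)\le1/2 .
\]
The last bound holds because $\re\frac1{1-\lambda}=\frac12$. The law of $O$ is invariant under conjugation, so \eqref{compress} applies. Compressing $R$ and $R^\top R$ by $P$ gives $\|PRP\|\lesssim1$ and $\|PR\|=\|RP\|\lesssim\gamma^{-1/2}$. Compressing $P$ and $P_l$ by $\Pi$ gives $\Pi P\Pi\preceq3\gamma\Pi$ and $\Pi P_l\Pi\succeq\frac\gamma2\Pi$, if $\eta/\gamma$ is small enough. Thus, with probability at least $0.98$, for all $l$ and $x$,
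\begin{equation}\label{twobounds}
\|\Delta^{1/2}R\Delta^{1/2}\|\lesssim1,\qquad\|\Delta^{1/2}\Pi x\|\lesssim\|P_l\Pi x\| .
\end{equation}

Now let $f=(I-O+V)x$, and put $a=\|\Delta^{1/2}x\|$ and $b=\|\Delta^{-1/2}f\|$. We have $x-\Pi x=R(f-Vx)$, and $Vx$ lies in the range of $P$. The first bound in \eqref{twobounds} gives $\|\Delta^{1/2}(x-\Pi x)\|\lesssim b+\|Vx\|$. Also
\[
\|P_l\Pi x\|\le\|P_lx\|+\|P_l(x-\Pi x)\|\le\|Vx\|+\|\Delta^{1/2}(x-\Pi x)\| .
\]
So the second bound gives $a\lesssim b+\|Vx\|$. Since $I-V$ and $O$ are contractions,
\[
\|Vx\|^2\le2\re x^*Vx\le2\re x^*f\le2ab .
\]
Therefore $a\lesssim b+\sqrt{ab}$, which means $a\lesssim b$.
\end{proof}

\subsection{Interpolation on a planar grid}\label{subsec:interp}
We want the shift $z$ to select the projection $P_l$. Let $L$ be a large integer constant, fixed below, and let $J=2^p$ be large. Set
\[
\gamma=\frac1{2LJ},\qquad\cL=\{l_1+\bi l_2 \text{ s.t. } l_1,l_2\in\Z\cap[-J/2,J/2)\},\qquad z_l=L\gamma\,l .
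\]
Then $|z_l|<1/2$, and $J$ of these $J^2$ points are real. Put
\[
\Gamma=\R\cup\{z_l \text{ s.t. } l\in\cL\},\qquad p_l=z_l-\bi\gamma,\qquad\varphi_l(z)=\Big(\frac{\bi\gamma}{z-p_l}\Big)^3 .
\]
For $z\in\Gamma$ let $z_{l(z)}$ be a nearest grid point. It is real if $z$ is. For $L\ge4$ we have
\begin{equation}\label{dist}
|z-p_l|\ge\gamma\max\{1,L|l-l(z)|/4\}\qquad(z\in\Gamma,\ l\in\cL).
\end{equation}
Consequently
\begin{equation}\label{dominance}
\varphi_l(z_l)=1,\qquad|\varphi_{l(z)}(z)|\le1,\qquad\sum_{l\ne l(z)}|\varphi_l(z)|=O(L^{-3})\quad(z\in\Gamma).
\end{equation}
So the matrix $(\varphi_k(z_l))$ is within $O(L^{-3})$ of the identity as an operator on $\ell^\infty(\cL)$. For each coordinate $i\le2\gamma d$ we can therefore solve the equations
\[
\sum_{k\in\cL}\alpha_{ik}\varphi_k(z_l)=(P-P_l)_{ii}\quad(l\in\cL),
\]
and the solution satisfies $\alpha_{il}=(P-P_l)_{ii}+O(L^{-3})$. Define
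\[
V(z)=P-\sum_{i\le2\gamma d}\Big(\sum_{l\in\cL}\alpha_{il}\varphi_l(z)\Big)e_ie_i^\top .
\]
By \eqref{dominance}, we can fix $L$ so that $|\alpha_{il}|\le2$ and
\begin{equation}\label{Vz}
V(z_l)=P_l,\qquad\big\|V(z)-P+\varphi_{l(z)}(z)(P-P_{l(z)})\big\|\le c_1/4\quad(z\in\Gamma).
\end{equation}

We next write the entries of $V(z)$ in terms of resolvents of bounded matrices. The obvious realization, with one Jordan block for each pole, has input and output vectors of norm about $\gamma^{-1/2}$. It also loses a logarithm in the resolvent bounds, because $\sum|l|^{-2}$ diverges in the plane. A dyadic change of norm removes both defects.

\begin{lemma}\label{lem:real}
Let $|\alpha_l|\le2$ for $l\in\cL$. There are a matrix $N$ of order $3J^2$ and vectors $b,c$ independent of $\alpha$, all of norm $O(1)$, such that for $z\in\Gamma$
\begin{gather*}
c^\top(zI-N)^{-1}b=\sum_l\alpha_l\varphi_l(z),\\
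\|(zI-N)^{-1}\|\lesssim\gamma^{-1},\qquad\|(zI-N)^{-1}b\|+\|c^\top(zI-N)^{-1}\|\lesssim\gamma^{-1/2}.
\end{gather*}
\end{lemma}
\begin{proof}
For $0\le k\le p$, let $\Pi_k$ be the projection of $\C^\cL$ that averages over the dyadic squares of side $2^k$. Let $\Pi_{p+1}=0$, and put
\[
W=\sum_{k=0}^p2^{-k/2}(\Pi_k-\Pi_{k+1}),\qquad Z=\diag(p_l),\qquad\Xi=\diag(\bi^3\alpha_l).
\]
Then $W$ is real symmetric, $\|W\|\le1$, and $\|W^{-1}\|=\|W\1\|=\sqrt J\lesssim\gamma^{-1/2}$. Fix $z\in\Gamma$. Let $a$ be the vector with entries $a_l=\gamma/(z-p_l)$, and let $D=\diag(a)$. We claim that
\begin{equation}\label{three}
\|DW^{-1}\|\lesssim1,\qquad\|Wa\|\lesssim1,\qquad\|WZW^{-1}\|\lesssim1 .
\end{equation}
By \eqref{dist}, $|a_l|\lesssim(1+|l-l(z)|)^{-1}$. So $\|Da\|\lesssim1$, and the sum of $|a_l|^2$ over any $4^k$ indices is $O(k+1)$. This gives $\|D\Pi_k\|^2\lesssim(k+1)4^{-k}$, and the first bound follows by summing over $k$.

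For the second bound it suffices to show that $\|a-\Pi_ka\|^2\lesssim k+1$. This is clear for $k=p+1$. For $k\le p$, the $O(1)$ squares within distance $2^k$ of $l(z)$ contribute $O(k+1)$. On the other squares use $|a_l-a_{l'}|=L|l-l'||a_l||a_{l'}|$. Their total contribution is at most a constant times $\sum_{|l-l(z)|\ge2^k}4^k|l-l(z)|^{-4}\lesssim1$.

For the third bound, note that $p_l$ varies by $O(2^{k-p})$ on a square of side $2^k$. So $\|\Pi_kZ-Z\Pi_k\|\lesssim2^{k-p}$, and $\|WZ-ZW\|\lesssim\sum_{k\le p}2^{k/2-p}\lesssim\|W^{-1}\|^{-1}$. This proves \eqref{three}.

Now take
\[
N=\begin{bmatrix}WZW^{-1}&0&0\\\gamma W^{-1}&Z&0\\0&\gamma W^{-1}\Xi&W^{-1}ZW\end{bmatrix},\qquad
b=\sqrt\gamma\begin{bmatrix}W\1\\0\\0\end{bmatrix},\qquad
c=\sqrt\gamma\begin{bmatrix}0\\0\\W\1\end{bmatrix}.
\]
These have norm $O(1)$, and
\[
\gamma(zI-N)^{-1}=\begin{bmatrix}WDW^{-1}&0&0\\D^2W^{-1}&D&0\\W^{-1}\Xi D^3W^{-1}&W^{-1}\Xi D^2&W^{-1}DW\end{bmatrix}.
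\]
Each block is bounded by \eqref{three} and its transpose. We get $c^\top(zI-N)^{-1}b=\1^\top\Xi D^3\1$, as required. The vector $\sqrt\gamma\,(zI-N)^{-1}b$ has blocks $Wa$, $Da$ and $W^{-1}D\Xi Da$. The transpose of $\sqrt\gamma\,c^\top(zI-N)^{-1}$ has blocks $W^{-1}D\Xi Da$, $\Xi Da$ and $Wa$. All of these are bounded.
\end{proof}

\subsection{The hard matrix}\label{subsec:hard}
Let $d$ be a multiple of $2LJ^3$, so that $2J^2$ divides $2\gamma d$. Take $J^2$ nonconstant rows of the Walsh--Hadamard matrix of order $2J^2$, and repeat each to length $2\gamma d$. Define $P_l$ so that the nonzero diagonal entries of $P-2P_l$ form the $l$th of these vectors. For a parameter $0<\nu\le\gamma^2$ put
\[
E_l=(1-\nu^2)(P-2P_l).
\]
Every subfamily satisfies \eqref{Ej}, with $\gamma\le\sigma^2\le2\gamma$. We continue to write $\PP_0$ for Haar measure, and write $\PP^l$ for the planted law that belongs to $E_l$. Since $I+E_l$ equals $\nu^2I$ on the range of $P_l$,
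\begin{equation}\label{dark}
\|P_lu\|\le\nu\quad\text{with $\PP^l$-probability }1-o(1).
\end{equation}

Let $k$ be the least even integer with $2^{-k}\le\nu$. Let $N_i,b,c$ be given by Lemma~\ref{lem:real} for the coefficients $(\alpha_{il})_l$. Define a matrix $A$ acting on tuples $(x_0,\ldots,x_{k-1};(r_i)_{i\le2\gamma d})$, with $x_t\in\C^d$ and $r_i\in\C^{3J^2}$, by
\begin{gather*}
A\big(x_0,\ldots,x_{k-1};(r_i)\big)=\big(x_1,\ldots,x_k;(N_ir_i+(e_i^\top x_0)b)\big),\\
\text{where}\quad x_k=-(I-O+P)x_0+\sum_i(c^\top r_i)e_i .
\end{gather*}
Then $\|A\|\lesssim1$, and the order of $A$ is $(k+6\gamma J^2)d$. A product with $A$ or $A^*$ takes two real products with $O$ or $O^\top$.

\begin{theorem}\label{thm:hard}
With $\PP^l$-probability $1-o(1)$ we have $s(z_l,A)\le2\nu$. With $\PP_0$-probability at least $0.98$ we have $s(z,A)\gtrsim\gamma$ for all grid points $z$ and, if $\nu=\gamma^2$, for all real $z$.
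\end{theorem}
\begin{proof}
Let $z\in\Gamma$ and $M(z)=I-O+V(z)+z^kI$. The equation $(A-zI)(x;r)=(f;g)$ says that
\begin{equation}\label{system}
x_{t+1}=zx_t+f_t\quad(0\le t<k),\qquad r_i=(zI-N_i)^{-1}\big((e_i^\top x_0)b-g_i\big).
\end{equation}
Put $\tilde f=\sum_tz^{k-1-t}f_t$ and $\tilde g=\sum_i\big(c^\top(zI-N_i)^{-1}g_i\big)e_i$. Then $x_k=z^kx_0+\tilde f$ and
\begin{equation}\label{reduced}
x_k=-(I-O+V(z))x_0-\tilde g,\qquad M(z)x_0=-\tilde f-\tilde g .
\end{equation}

Under $\PP^l$ take $z=z_l$, $x_t=z^tu$ for $t<k$, and $r_i=u_i(zI-N_i)^{-1}b$. This vector has norm at least $1$. The only nonzero block of its image under $A-zI$ is $-M(z)u=-(P_l+z^kI)u$. By \eqref{dark}, its norm is at most $2\nu$.

Now assume the conclusion of Lemma~\ref{lem:damp}. For real $z$ with $|z|>1/2$ we have $|z-p_l|\ge1/4$ for all $l$. Hence $\|V(z)-P\|\lesssim J^2\gamma^3\lesssim\gamma$. As $k$ is even and $V(z)=PV(z)P$,
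\begin{equation}\label{accretive}
\re M(z)\succeq|z|^kI+\tfrac12P\qquad(z\in\R,\ |z|>1/2).
\end{equation}
We claim that
\begin{equation}\label{Mz}
\smin\big(\Delta^{-1/2}M(z)\Delta^{-1/2}\big)\gtrsim1\qquad(z\in\Gamma).
\end{equation}
If $|z|^k\le c_1\gamma/4$, this follows from Lemma~\ref{lem:damp} and \eqref{Vz}. Otherwise $|z|>1/2$, so $z$ is real and \eqref{accretive} applies.

Let $\|(f;g)\|\le1$. We must show that $\|(x;r)\|\lesssim\gamma^{-1}$. By Lemma~\ref{lem:real},
\[
\|\tilde g\|\lesssim\gamma^{-1/2},\qquad\|r\|\lesssim\gamma^{-1/2}\|Px_0\|+\gamma^{-1},
\]
and $\tilde g$ lies in the range of $P$. So it suffices to prove
\begin{equation}\label{goal}
\|Px_0\|\lesssim\gamma^{-1/2},\qquad\|x\|\lesssim\gamma^{-1}.
\end{equation}
If $|z|\le0.9$, then $\|\tilde f\|\lesssim1$ and $\|x\|\lesssim\|x_0\|+1$. By \eqref{reduced} and \eqref{Mz}, $\|\Delta^{1/2}x_0\|\lesssim\gamma^{-1/2}$, and \eqref{goal} follows. This covers all grid points.

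It remains to treat real $z$ with $|z|>0.9$ when $\nu=\gamma^2$. Then $k\le2\log_2(1/\gamma)+2$, so $\mu=z^k\ge\sqrt\gamma$. Also $\|\tilde f\|^2\le k\max\{1,\mu^2\}$. Pair the second equation of \eqref{reduced} with $x_0$ and use \eqref{accretive} to get
\[
\mu\|x_0\|^2+\|Px_0\|^2\lesssim\|\tilde f\|^2/\mu+\gamma^{-1}.
\]
If $\mu\le1$ the right side is $O(\gamma^{-1})$. If $\mu\ge1$ we get $\|x_0\|^2\lesssim k+\gamma^{-1}$. In both cases $\|Px_0\|\lesssim\gamma^{-1/2}$ and $\|x_0\|\lesssim\gamma^{-3/4}$. By \eqref{reduced}, also $\|x_k\|\lesssim\gamma^{-3/4}$. Solve the recursion in \eqref{system} from $x_0$ if $|z|\le1$, and from $x_k$ otherwise. This gives $\|x_t\|\lesssim\gamma^{-3/4}$ for all $t$, so $\|x\|\lesssim\sqrt k\,\gamma^{-3/4}\lesssim\gamma^{-1}$.
\end{proof}

\subsection{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:shift}}
In each case we use the given algorithm to build a test for a subfamily of $K$ of the laws $\PP^l$. The test accepts with probability at least $0.98\cdot\frac23$ under $\PP_0$, and at most $\frac13+o(1)$ under each law of the subfamily. Since $\sigma^2\le2\gamma$, Theorem~\ref{thm:plant} shows that the test needs
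\begin{equation}\label{cost}
\Omega(K\gamma^{-1}\log d)
\end{equation}
products. For large $c_0$, the values of $d$ below exceed the required power of $1/\gamma$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Choose $J$ so that $\gamma/\eps$ lies between a large constant and twice that constant. Let $\nu=\gamma^2$, and let $d$ be the largest multiple of $2LJ^3$ not exceeding $\sqrt n$. Then $\log d\asymp\log n$, and $A$ has order at most $n$.

For (b) and (c), take the $n\times n$ matrix $C=\bi\diag(A,\bi I)/c_2$, where the constant $c_2$ ensures that $\|C\|\le1$. We apply Theorem~\ref{thm:hard}. Under $\PP_0$ we have $s(\bi z/c_2,C)>3\eps$ for all $z\in\Gamma$. Under $\PP^l$ we have $s(\bi z_l/c_2,C)<\eps$.

For (c), use all $K=J^2\asymp\eps^{-2}$ indices, and accept if $\Lambda$ contains none of the points $\bi z_l/c_2$. For (b), use the $K=J\asymp\eps^{-1}$ real indices, and accept if the estimate of $\beta(C)$ exceeds $2\eps$. In both cases \eqref{cost} is the claimed bound.

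For (a), use one index $l$. Let $H=I-O+P_l$ and $\eta=c_1\gamma$. Under $\PP_0$, Lemma~\ref{lem:damp} with $\varphi=1$ gives $\smin(H)\ge\eta$. Under $\PP^l$ we have $\smin(H)\le\gamma^2$ by \eqref{dark}. Put
\[
A'=\begin{bmatrix}0&H\\-H^\top&-\eta I\end{bmatrix}-\gamma^2I .
\]
This matrix is stable because $\re A'\prec0$. Under $\PP^l$ we have $\beta_+(A')\le s(0,A')\le2\gamma^2$.

The singular value decomposition of $H$ splits $A'+\gamma^2I-\bi tI$, for real $t$, into $2\times2$ blocks. The block for a singular value $s\ge\eta$ has determinant $s^2-t^2+\bi\eta t$ and norm at most $|t|+2s$. Considering $|t|\ge s/2$ and $|t|\le s/2$ separately, we see that its smallest singular value is at least $\eta/5$. Hence $\beta_+(A')\ge\eta/5-\gamma^2$ under $\PP_0$. Pad $A'$ with $-I$, divide by a constant so that the norm is at most $1$, and accept if the estimate exceeds $2\eps$. Now apply \eqref{cost} with $K=1$.
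\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
Choose $J$ so that $\gamma\kappa$ lies between a large constant and twice that constant. Then $K\le J^2$, and we take any $K$ grid points as shifts. Let $\nu=\eps$, and let $d$ be the largest multiple of $2LJ^3$ not exceeding $\eps^{-1/4}$. Take $C=A$, whose order $n$ is at most $d^2\le\eps^{-1/2}$. By Theorem~\ref{thm:hard}, with $\PP_0$-probability at least $0.98$ each $C-z_lI$ has condition number at most $\kappa$ and an inverse of norm at most $\kappa$.

Run the solver on a uniform random unit vector $f\in\C^n$, stopping it if it exceeds its budget. Accept if every returned vector has norm at most $2\kappa$ and residual at most $\eps$. The check costs $K$ more products. Under $\PP_0$ the test accepts with probability at least $0.98\cdot\frac23$.

With $\PP^l$-probability $1-o(1)$ there is a unit vector $v$, independent of $f$, with $\|v^*(C-z_lI)\|\le2\eps$. Acceptance then forces $|v^*f|\le\eps+4\kappa\eps\le\eps^{1/2}$. This has probability at most $n\eps\le\eps^{1/2}$. So \eqref{cost} applies, and it equals $\Omega(K\kappa\log(1/\eps))$. The $K$ extra products do not affect this bound.
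\end{proof}

Our results count products in exact arithmetic. The change of basis in Lemma~\ref{lem:solve} is badly conditioned, and we make no claim about that algorithm in floating point. The lower bounds apply to every subspace method implemented by matrix-vector products. They do not conflict with fast local convergence, because the cost on our hard matrices lies in finding the right grid point. We have not optimized $c_0$, and we do not know the complexity when $n$ is a small power of $1/\eps$.

\end{document}
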